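# When Is the Heuristic Bootstrap Valid? Median Bias and the Coverage of Percentile Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The heuristic (percentile) bootstrap rejects a hypothesis if few bootstrap replicates satisfy it. We study its size without assuming that the bootstrap is consistent. In a Gaussian experiment of any dimension, and for any measurable null hypothesis, the test is valid at all levels up to $1/2$ if and only if it is valid at level $1/2$. Our main result is an asymptotic counterpart for arbitrary statistics of independent observations, provided that no single observation has a nonvanishing effect on the bootstrap p-value. If the resampled estimator is also asymptotically median unbiased, the nominal 95% percentile interval computed from half-samples has asymptotic coverage of at least 94.99998%, and the nominal 99% interval from Efron's bootstrap has asymptotic coverage of at least 95%. No limit distribution or rate of convergence is required. As applications, we show that the heuristic test of sign congruence for two normal estimators is valid exactly when their correlation is nonnegative, and that the percentile test of a total indirect effect is asymptotically valid in the homoskedastic linear mediation model. Under standard regularity conditions, Efron's percentile interval also has at least nominal asymptotic coverage for the maximum score estimator and similar cube root estimators, for which the bootstrap is inconsistent.

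## 1. Introduction

Empirical researchers often judge a finding by the share of bootstrap replications that overturn it. Kowalski (2023) does so to assess whether two contrasts have the same sign. Mediation analysts do so for products of regression coefficients (Preacher and Hayes, 2008), and biologists for evolutionary trees (Felsenstein, 1985). Following Miller, Molinari, and Stoye (2024, MMS henceforth), we call this procedure the *heuristic bootstrap*. Formally, it rejects $H_0$ at level $\alpha$ if

$$\hat p\equiv\Pr(\text{a bootstrap replicate satisfies }H_0\mid\text{data})<\alpha. \tag{1.1}$$

Inverting the test gives Efron's (1981) percentile interval.

The usual justification requires a consistent bootstrap and a symmetric limit distribution. MMS examine a case in which this justification fails, namely $H_0:\mu_1\mu_2\ge0$ with normal estimators. They show that the size of the test can be arbitrarily close to one. They also show, by comparing rejection regions in the plane, that the test is valid if the estimators are uncorrelated.

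This paper traces that finding to a general fact. In a Gaussian experiment, $\Phi^{-1}(\hat p)$ is never more dispersed than a standard normal variable, whatever the shape of the hypothesis. Overrejection at levels below $1/2$ can therefore come only from the location of its distribution. We develop this observation in three directions.

First, it characterizes validity in Gaussian experiments. The test is valid at every $\alpha\le1/2$ if and only if it is valid at $\alpha=1/2$. For sign congruence, this happens exactly when the correlation is nonnegative.

Second, and this is our main result, the observation does not depend on normality. It holds asymptotically for *any* statistic of independent observations, if replicates are computed on random half-samples and no single observation has a nonvanishing effect on $\hat p$. Under that condition, median unbiasedness alone guarantees that a nominal 95% percentile interval has asymptotic coverage of at least $0.95-2\times10^{-7}$. For Efron's bootstrap, the same theorem holds with dispersion inflated by $\sqrt{e-1}$, and this factor is sharp.

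Third, no inflation arises when Efron's bootstrap converges to a Gaussian experiment, even if it is inconsistent for the estimator of interest. The leading example is cube root asymptotics (Kim and Pollard, 1990). There, inconsistency is well known (Abrevaya and Huang, 2005; Léger and MacGibbon, 2006) and has motivated modified bootstraps with tuning parameters (Cattaneo, Jansson, and Nagasawa, 2020). We show that, under standard conditions that include stationary increments of the limit process, the unmodified percentile interval has at least nominal asymptotic coverage.

Several strands of literature are closely related. Kaplan and Zhuo (2021) study (1.1) in its guise as a posterior probability. They show that its size is $\alpha$ if the null is a half-space, and that it may be above, equal to, or below $\alpha$ if the null is not contained in one. Efron and Tibshirani (1998) obtain expansions for regions with smooth boundaries. Kim (2026) develops other, uniformly valid tests of sign agreement. Hartigan (1969) proves exactness of random subsample intervals for certain estimators of the center of a symmetric distribution. Chakraborty and Ghosal (2021) find numerically that credible intervals in monotone regression overcover in the limit; our Theorem 2.1 proves that they cannot undercover.

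The closest antecedent to our main result is the HulC of Kuchibhotla, Balakrishnan, and Wasserman (2024), which also derives coverage from median unbiasedness. It reports the range of estimates from a few disjoint batches. It needs no condition on single observations, but in regular problems it is wider on average than the Wald interval. The half-sample percentile interval is asymptotically equivalent to the Wald interval in such problems.

Our tools are borrowed. The Gaussian argument combines the isoperimetric inequality (Sudakov and Tsirelson, 1974; Borell, 1975) with a gradient bound of Bakry and Ledoux (1996). The general argument adapts Bobkov's (1997) tensorization proof of that inequality and the level-one inequality of Khot, Kindler, Mossel, and O'Donnell (2007). Our bound on the effects of single observations refines a calculation of Soloff, Barber, and Willett (2024).

Section 2 treats Gaussian experiments, Section 3 arbitrary statistics, and Section 4 applications. Proofs are in the appendix.

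## 2. The Heuristic Bootstrap in Gaussian Experiments

### 2.1. Explaining the Problem

Throughout, $Z$ is standard normal, $\Pr^*$ denotes probability given the data, and we ignore simulation error in $\hat p$. We begin with an idealized setting.

**Assumption 1.** *We have $\hat\mu=\mu+W$ and $\hat\mu^*=\hat\mu+W^*$, where $W$ and $W^*$ are independent, identically distributed, centered Gaussian vectors with finitely or countably many coordinates. The null hypothesis is $\mu\in\Theta_0$ for a measurable set $\Theta_0$, and $\hat p=\Pr^*(\hat\mu^*\in\Theta_0)$.*

Continuous Gaussian processes are covered, since they are determined by countably many values. The test is *valid* at level $\alpha$ if $\Pr_\mu(\hat p<\alpha)\le\alpha$ for all $\mu\in\Theta_0$.

If $\Theta_0$ is a half-space and $\mu$ lies on its boundary, then $\hat p$ is uniform. In general, its distribution depends on the global shape of $\Theta_0$ and has no closed form. It nonetheless always has the following property, with $\lambda=1$.

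**Definition 2.1.** *Let $\lambda>0$. A random variable $U\in[0,1]$ is $\lambda$-concentrated if it is distributed as $\Phi(h(Z))$ for a nondecreasing, $\lambda$-Lipschitz function $h$, or if it is constant at $0$ or $1$.*

### 2.2. A Simple Criterion

**Theorem 2.1.** *Suppose Assumption 1 holds. Then, for every $\mu$, $\hat p$ is $1$-concentrated. If $\Pr_\mu(\hat p<\alpha_0)\le\alpha_0$ for some $\alpha_0\in(0,1)$, then $\Pr_\mu(\hat p\le\alpha)\le\alpha$ for all $\alpha<\alpha_0$. In particular, the test is valid at every level $\alpha\le1/2$ if and only if*

$$\Pr\nolimits_\mu(\hat p<1/2)\le1/2\quad\text{for all }\mu\in\Theta_0. \tag{2.1}$$

For intuition, let the covariance be the identity. To move $\hat p$ from $0.5$ to $0.05$, one must move $\hat\mu$ by at least $1.645$, because no event responds to a shift faster than a half-space does. But by the isoperimetric inequality, $\hat\mu$ lies within $1.645$ of any set of probability $1/2$ with probability at least $0.95$.

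Condition (2.1) holds at $\mu$ if $\hat p$ and $1-\hat p$ have the same distribution. It also follows from a condition on the point estimate, and that condition characterizes when the one-sided critical value recommended by MMS can be used for a general hypothesis.

**Proposition 2.1.** *Suppose Assumption 1 holds in finite dimension, with nonsingular covariance and closed $\Theta_0$. Let $d$ be the Mahalanobis distance to $\Theta_0$. The test that rejects if $d(\hat\mu)>\Phi^{-1}(1-\alpha)$ is valid at every $\alpha\le1/2$ if and only if*

$$\Pr\nolimits_\mu(\hat\mu\in\Theta_0)\ge1/2\quad\text{for all }\mu\in\Theta_0. \tag{2.2}$$

*Under (2.2), its rejection region contains that of the heuristic bootstrap, which is therefore also valid at every $\alpha\le1/2$.*

MMS prove validity of the heuristic test of sign congruence at correlation zero, and show that it fails as the correlation approaches $-1$. We can settle the remaining cases.

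**Proposition 2.2.** *Suppose Assumption 1 holds in two dimensions with correlation $\rho\in(-1,1)$, and let $\Theta_0=\{\mu:\mu_1\mu_2\ge0\}$. For each $\alpha\in(0,1/2]$, the heuristic bootstrap is valid at level $\alpha$ if and only if $\rho\ge0$.*

### 2.3. Feasible Test

These conclusions carry over to the actual bootstrap. We allow the parameter to drift with the sample size, so that singular points of the hypothesis are covered.

**Assumption 2.** *Along a sequence of data generating processes with parameters $\mu_n\in\mathbb R^K$, and for every number $B$ of conditionally i.i.d. replicates, the vectors*

$$\sqrt n(\hat\mu-\mu_n),\quad\sqrt n(\hat\mu^{*1}-\hat\mu),\quad\dots,\quad\sqrt n(\hat\mu^{*B}-\hat\mu)$$

*converge jointly in distribution to independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma$ is nonsingular.*

This holds if $\hat\mu$ is asymptotically normal and the bootstrap is consistent for $\hat\mu$ itself.

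**Proposition 2.3.** *Let $\Theta_0=\{\mu:g(\mu)\ge0\}$ for a nonzero homogeneous polynomial $g$. Suppose Assumption 2 holds with $\mu_n\in\Theta_0$, and that (2.1) holds in the Gaussian experiment with covariance $\Sigma$. Then $\limsup_n\Pr(\hat p\le\alpha)\le\alpha$ for every $\alpha<1/2$.*

## 3. Can Normality Be Dispensed With?

### 3.1. Arbitrary Statistics

We now impose no structure on the statistic or the hypothesis. Both may change with $n$, as may the distribution of the data.

**Assumption 3.** *The observations $X_1,\dots,X_n$ are independent. A replicate is computed from a random set $S\subset\{1,\dots,n\}$, the observations indexed by $S$, and possibly further random numbers, such as multiplicities. The set and these numbers are jointly independent of the data. Given its size $M_n$, the set $S$ is uniformly distributed. Furthermore, $EM_n/n\to q\in(0,1)$, and $(M_n-EM_n)/\sqrt n$ has bounded variance and converges in distribution to $\mathcal N(0,s^2)$ with $0\le s^2\le q(1-q)$.*

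Two schemes are of main interest.

- *Half-sampling* draws $\lfloor n/2\rfloor$ observations without replacement. Here $q=1/2$ and $s=0$.
- *Efron's bootstrap* draws $n$ observations with replacement. Here $S$ is the set of indices drawn, $q=1-e^{-1}$, and $s^2=e^{-1}-2e^{-2}$ by the central limit theorem for occupancy counts (Weiss, 1958).

Let $\hat p_{-i}$ be the probability in (1.1), conditional also on $i\notin S$. This is Efron's (1992) jackknife-after-bootstrap value.

**Assumption 4.** $\max_{i\le n}|\hat p-\hat p_{-i}|\to0$ *in probability.*

No rate is required. This condition plays the role of Lindeberg's condition in the central limit theorem.

**Theorem 3.1.** *Suppose Assumptions 3 and 4 hold. Then every limit in distribution of $\hat p$, along any subsequence, is $\lambda$-concentrated with*

$$\lambda=\sqrt{q/(1-q)}.$$

*In particular, $\lambda=1$ for half-sampling and $\lambda=\sqrt{e-1}$ for Efron's bootstrap.*

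### 3.2. Size and Coverage

Given this bound on dispersion, the mean of $\hat p$ nearly determines its location. The mean is easy to interpret: it is the unconditional probability that a replicate satisfies $H_0$.

For a scalar estimator with replicate $\hat\theta^*$, the percentile interval with nominal coverage $1-2\alpha$ is

$$CI=\{t:\Pr\nolimits^*(\hat\theta^*\le t)\ge\alpha\text{ and }\Pr\nolimits^*(\hat\theta^*\ge t)\ge\alpha\}.$$

Fix $\alpha\in(0,1/2)$ and a bound $\Delta\in[0,1/2-\alpha)$ on the median bias. Let $c=\Phi^{-1}(1-\alpha)/\lambda$, and let $b>0$ be the unique solution to

$$\Lambda(b)\equiv E\max\{\alpha,\Phi(\lambda(Z-b))\}=1/2-\Delta. \tag{3.1}$$

**Theorem 3.2.** *Suppose Assumption 3 holds.*

*(i) If Assumption 4 holds and $\liminf_nE\hat p\ge1/2-\Delta$, then $\limsup_n\Pr(\hat p\le\alpha)\le\Phi(b-c)$.*

*(ii) Let $\theta_n$ be constants with*

$$\liminf_n\min\{\Pr(\hat\theta^*\le\theta_n),\Pr(\hat\theta^*\ge\theta_n)\}\ge1/2-\Delta,$$

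*and let Assumption 4 hold for both $\Pr^*(\hat\theta^*\le\theta_n)$ and $\Pr^*(\hat\theta^*\ge\theta_n)$. Then*

$$\liminf_n\Pr(\theta_n\in CI)\ge\Phi(c-b)-\Phi(-c-b).$$

*(iii) If $q\le1/2$, Assumption 4 holds, and $\limsup_n\Pr(\hat p<1/2)\le1/2$, then $\limsup_n\Pr(\hat p\le\alpha)\le\alpha$.*

Table 1 evaluates part (ii). For half-sampling with $\Delta=0$, part (i) bounds the asymptotic size of a nominal 5% test by 5.05%.

**Table 1. Guaranteed asymptotic coverage under the conditions of Theorem 3.2(ii)**

| Scheme | Nominal coverage | Median bias $\Delta$ | Lower bound |
|---|---|---|---|
| Half-sampling | 95% | 0 | 94.99998% |
| Half-sampling | 95% | 0.1 | 93.4% |
| Efron's bootstrap | 95% | 0 | 86.5% |
| Efron's bootstrap | 99% | 0 | 95.05% |

With i.i.d. data and half-sampling, $\hat\theta^*$ is unconditionally distributed as the estimator from a sample of size $\lfloor n/2\rfloor$. The bias condition then concerns only the ordinary median bias of the estimator. It always holds with $\Delta=0$ if the target $\theta_n$ is taken to be that estimator's median.

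The interval is not unduly wide. By Markov's inequality,

$$\Pr\bigl(CI\not\subset[\theta_n-r,\theta_n+r]\bigr)\le\Pr(|\hat\theta^*-\theta_n|>r)/\alpha,$$

so it shrinks at the rate of the resampled estimator, which the user need not know. For asymptotically linear estimators, the half-sample interval is asymptotically equivalent to the Wald interval (see Wu, 1990).

### 3.3. The Role of the Assumptions

Assumption 4 is sometimes automatic.

**Proposition 3.1.** *Let the observations be independent.*

*(i) Use half-sampling or Efron's bootstrap. Suppose that the smallest number of times any observed value occurs in the sample diverges in probability. Then Assumption 4 holds for every hypothesis and every statistic that is symmetric in the resampled observations.*

*(ii) Use half-sampling. Suppose that replacing one observation changes the estimate by at most $\epsilon_n$, and that $\Pr(|\hat\theta^*-\theta_n|\le\epsilon_n)\to0$. Then Assumption 4 holds for both p-values in Theorem 3.2(ii).*

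Assumption 4 cannot be dropped. Let the $X_i$ be uniform on $[0,\theta]$, let $n=2m$, and estimate $\theta$ from a half-sample by $2^{1/m}$ times its maximum. This estimator is exactly median unbiased. Yet with probability $1/4$, every half-sample estimate is below $\theta$.

Nor can $\lambda$ be reduced. Let the $X_i$ be $\mathcal N(\theta,1)$, and let $\hat\theta^*$ be the mean of the *distinct* observations in the resample. It is exactly median unbiased. By the finite population central limit theorem, $\sqrt n(\hat\theta^*-\bar X)$ is, given the data, asymptotically $\mathcal N(0,\lambda^{-2})$. The same is true conditionally on $i\notin S$, uniformly in $i$, because $\max_i|X_i-\bar X|=o_p(\sqrt n)$. Hence Assumption 4 holds and $\Pr^*(\hat\theta^*\le\theta)$ converges in distribution to $\Phi(\lambda Z)$. Coverage tends to $2\Phi(c)-1$, which essentially matches the last two rows of Table 1.

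## 4. Applications

### 4.1. Mediation

Consider the linear model with a treatment $T$ and a vector of mediators $M$,

$$M=\gamma_0+\gamma T+\varepsilon,\qquad Y=\beta_0+\beta'M+\tau T+e.$$

Let $T$, $\varepsilon$, and $e$ be mutually independent, with fixed distributions that have finite fourth moments and nonsingular variances. The total indirect effect is $\gamma'\beta$, and it is routinely tested by bootstrapping the least squares estimates. The delta method fails near $\gamma=\beta=0$.

**Proposition 4.1.** *In this model, with i.i.d. data, any fixed number of mediators, and Efron's bootstrap, the heuristic tests of $\gamma'\beta\ge0$ and of $\gamma'\beta\le0$ have asymptotic size at most $\alpha$ for every $\alpha<1/2$, uniformly in $(\gamma,\beta)$.*

### 4.2. Cube Root Estimators

Let the data be i.i.d., and let $\hat\theta$ maximize $\sum_i\ell_\theta(X_i)$ over $\Theta\subset\mathbb R^K$. Let $\theta_0$ be an interior point of $\Theta$, and define

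$$Q(\theta)=E(\ell_\theta-\ell_{\theta_0}),\qquad R_N(\theta)=\sum_{i\le N}\bigl(\ell_\theta(X_i)-\ell_{\theta_0}(X_i)-Q(\theta)\bigr).$$

We assume that maximizers exist, and that they and the suprema below are measurable.

**Assumption 5.**

*(a) $Q(\theta)\le-c_0|\theta-\theta_0|^2$ on $\Theta$ for some $c_0>0$, and $Q(\theta_0+t)=-t'Vt/2+o(|t|^2)$.*

*(b) $E\sup_{|\theta-\theta_0|\le r}|R_N(\theta)|\le C\sqrt{Nr}$ for all $N$ and $r>0$.*

*(c) $N^{-1/3}R_N(\theta_0+tN^{-1/3})$ converges in distribution, uniformly on compact sets, to a continuous centered Gaussian process $W(t)$. Moreover, $E(W(t)-W(t'))^2=\Gamma(t-t')$, where $\Gamma$ is homogeneous of degree one and positive away from zero.*

*(d) The first coordinate of $\arg\max_t\{W(t)-t'Vt/2\}$ has no atom at zero.*

Parts (a)–(c) are the ingredients of Kim and Pollard's (1990) theorem, with stationary increments added. They hold for the maximum score estimator under the usual regularity conditions. Part (d) is automatic if $K=1$, because the limit then has Chernoff's distribution up to scale. Cattaneo, Cox, Jansson, and Nagasawa (2025) verify it for maximum score in higher dimensions.

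**Theorem 4.1.** *Suppose Assumption 5 holds, and use Efron's bootstrap. For every $\alpha<1/2$, the percentile interval for the first coordinate of $\theta_0$ misses on each side with limiting probability at most $\alpha$. Its asymptotic coverage is therefore at least $1-2\alpha$.*

This does not contradict the inconsistency of the bootstrap, since $\hat p$ need not be asymptotically uniform. The result concerns the quantiles of $\hat\theta^*$ itself. It says nothing about the "basic" interval, which reflects those quantiles around $\hat\theta$.

The same limit arises in Bayesian monotone regression. Chakraborty and Ghosal (2021) show that their equal-tailed $1-2\alpha$ credible interval has limiting coverage $\Pr(\alpha\le U\le1-\alpha)$, where

$$U=\Pr\bigl(\arg\min_t\{W_1(t)+W_2(t)+t^2\}\ge0\mid W_1\bigr)$$

for independent two-sided Brownian motions $W_1$ and $W_2$. Time reversal shows that $U$ and $1-U$ have the same distribution. By Theorem 2.1, the limiting coverage is at least $1-2\alpha$ for every $\alpha<1/2$.

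## 5. Conclusion

In Gaussian experiments, the heuristic bootstrap can overreject at levels below $1/2$ only through median bias. The same is true asymptotically for half-sampling of any statistic of independent data, as long as no single observation dominates. In these settings, inconsistency of the bootstrap is not by itself a reason to discard the percentile interval.

Some limitations remain. The intervals can be conservative, and median bias must be assessed separately. Theorem 3.1 provides no rate of convergence. Finally, we do not know whether the shortfall of $2\times10^{-7}$ in the first row of Table 1 can be removed.

## Appendix A: Proofs

Let $\varphi$ be the standard normal density, and let $I=\varphi\circ\Phi^{-1}$ with $I(0)=I(1)=0$. The function $I$ is continuous and concave, and $II''=-1$ on $(0,1)$. Constants $C$ may change from line to line. We use three standard facts.

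**(F1)** If $Z$ is a standard normal vector, $A$ is a closed set, and $r\ge0$, then

$$\Phi^{-1}\bigl(\Pr(\operatorname{dist}(Z,A)\le r)\bigr)\ge\Phi^{-1}\bigl(\Pr(Z\in A)\bigr)+r.$$

This is the Gaussian isoperimetric inequality (Sudakov and Tsirelson, 1974; Borell, 1975).

**(F2)** If $\chi\in[0,1]$ is jointly distributed with a scalar standard normal $Z$, then $E[\chi Z]\le I(E\chi)$. Indeed, with $k=\Phi^{-1}(1-E\chi)$, we have $E[\chi(Z-k)]\le E(Z-k)^+=\varphi(k)-kE\chi$.

**(F3)** If $Y_i$ are independent and centered with total variance $\sigma^2>0$, then the Wasserstein-1 distance between $\sum_iY_i$ and $\mathcal N(0,\sigma^2)$ is at most $C\sigma^{-2}\sum_iE|Y_i|^3$, for an absolute constant $C$ (Chen, Goldstein, and Shao, 2011, Chapter 4).

The first lemma collects the properties of concentrated variables.

**Lemma A.1.**

*(a) Let $U\in[0,1]$ and $F(v)=\Pr(U\le\Phi(v))$. Then $U$ is $\lambda$-concentrated if*

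$$\Phi^{-1}(F(v+\lambda r))\ge\Phi^{-1}(F(v))+r\quad\text{for all }v\in\mathbb R,\ r\ge0. \tag{A.1}$$

*(b) The $\lambda$-concentrated variables are closed under convergence in distribution and under $U\mapsto1-U$.*

*(c) If $U$ is $1$-concentrated and $\Pr(U<\alpha_0)\le\alpha_0$ for some $\alpha_0\in(0,1)$, then $\Pr(U\le\alpha)\le\alpha$ for all $\alpha<\alpha_0$.*

*(d) Let $U$ be $\lambda$-concentrated, and let $\alpha,\Delta,b,c$ be as in Section 3.2. If $EU\ge1/2-\Delta$, then $\Pr(U\le\alpha)\le\Phi(b-c)$. If also $EU\le1/2+\Delta$, then $\Pr(\alpha<U<1-\alpha)\ge\Phi(c-b)-\Phi(-c-b)$.*

*Proof.* (a) If $F\equiv0$ or $F\equiv1$, then $U$ is constant at $1$ or $0$. Otherwise, (A.1) forces $F(-\infty)=0$ and $F(\infty)=1$. Then $h(z)=\min\{v:F(v)\ge\Phi(z)\}$ is finite and nondecreasing, and $\Phi(h(Z))$ is distributed as $U$. By (A.1), $F(h(z)+\lambda r)\ge\Phi(z+r)$, so $h(z+r)\le h(z)+\lambda r$.

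(b) By the Arzelà–Ascoli theorem, any sequence of admissible functions $h$ has a subsequence that converges pointwise to an admissible function, to $+\infty$, or to $-\infty$. For the second claim, replace $h(z)$ by $-h(-z)$.

In (c) and (d), the constant $0$ is excluded by the hypotheses. The constant $1$ either satisfies the conclusion trivially or is excluded. We may therefore write $U=\Phi(h(Z))$.

(c) Let $v_0=\Phi^{-1}(\alpha_0)$. If $h(v_0)<v_0$, continuity would give $\Pr(U<\alpha_0)>\alpha_0$. Hence $h(v_0)\ge v_0$, and so $h(z)\ge\min\{z,v_0\}$ for all $z$. For $v<v_0$, the event $h(Z)\le v$ thus implies $Z\le v$.

(d) Since $EU>\alpha$, we have $\Pr(U\le\alpha)<1$. If this probability is positive, write it as $\Phi(b_1-c)$. Then $h(b_1-c)=\Phi^{-1}(\alpha)=-\lambda c$, and therefore

$$h(z)\le\max\{-\lambda c,\ \lambda(z-b_1)\}.$$

It follows that $\Lambda(b)\le EU\le\Lambda(b_1)$. As $\Lambda$ is strictly decreasing, $b_1\le b$.

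For the second claim, write $\Pr(U\ge1-\alpha)=\Phi(b_2-c)$. Applying the first claim to $1-U$ gives $b_2\le b$. If either tail probability is zero, we are done. Otherwise $h(c-b_2)=\lambda c$, and the Lipschitz property gives $2\lambda c\le\lambda(2c-b_1-b_2)$. Thus $b_1+b_2\le0$. The two tail probabilities then sum to at most $\Phi(t-c)+\Phi(-t-c)$, where $t=\max\{b_1,b_2,0\}\le b$. This expression is increasing in $t\ge0$. ∎

The next two lemmas replace (F1) and (F2) when the data are not Gaussian. The first is an approximate form of Bobkov's inequality on an arbitrary product space.

**Lemma A.2.** *For every $\eta\in(0,1/2)$ there is a constant $C_\eta$ with the following property. Let $X_1,\dots,X_n$ be independent. Let $G,G_1,\dots,G_n$ be functions of them with values in $[\eta,1-\eta]$, where $G_i$ does not depend on $X_i$. Then*

$$I(EG)\le E\Bigl(I(G)^2+\sum_i(G-G_i)^2\Bigr)^{1/2}+C_\eta\sum_iE|G-G_i|^3.$$

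*Proof.* For $y_0\in[\eta,1-\eta]$, let $H(y)=(I(y)^2+(y-y_0)^2)^{1/2}$. Then $H(y_0)=I(y_0)$ and $H'(y_0)=I'(y_0)$. Differentiating $H^2$ twice gives

$$H'^2+HH''=I'^2+II''+1=I'^2,$$

so $H''(y_0)=0$. The third derivative is bounded uniformly over $y,y_0\in[\eta,1-\eta]$. For any random variable $Y$ with values in this interval, Taylor's theorem and concavity of $I$ give

$$EH(Y)\ge I(y_0)+I'(y_0)(EY-y_0)-C_\eta E|Y-y_0|^3\ge I(EY)-C_\eta E|Y-y_0|^3. \tag{A.2}$$

Let $E_k$ denote expectation given $X_1,\dots,X_k$, and define

$$Y_k=E_kG,\qquad d_{k,i}=E_k(G-G_i),\qquad\Psi_k=\Bigl(I(Y_k)^2+\sum_{i\le k}d_{k,i}^2\Bigr)^{1/2}.$$

By independence, $E_kG_k=E_{k-1}G_k$. Applying (A.2) conditionally, with $Y=Y_k$ and $y_0=E_{k-1}G_k$, yields

$$E_{k-1}\bigl(I(Y_k)^2+d_{k,k}^2\bigr)^{1/2}\ge I(Y_{k-1})-C_\eta E_{k-1}|d_{k,k}|^3.$$

Now $\Psi_k$ is the Euclidean norm of the vector with entries $(I(Y_k)^2+d_{k,k}^2)^{1/2}$ and $d_{k,1},\dots,d_{k,k-1}$. Also, $E_{k-1}d_{k,i}=d_{k-1,i}$. The norm is convex, and it is nondecreasing and $1$-Lipschitz in the first, nonnegative, entry. Jensen's inequality therefore gives

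$$E_{k-1}\Psi_k\ge\Psi_{k-1}-C_\eta E_{k-1}|d_{k,k}|^3.$$

Take expectations, use $E|d_{k,k}|^3\le E|G-G_k|^3$, and sum over $k$. Since $\Psi_0=I(EG)$, the claim follows. ∎

**Lemma A.3.** *Suppose Assumption 3 holds. Let $D_i=\hat p-\hat p_{-i}$, $\delta=\max_i|D_i|$, and $|D|^2=\sum_iD_i^2$. There are constants $C$ and $\epsilon_n\to0$, depending only on the resampling scheme, such that for all large $n$ and all data,*

$$|D|\le\lambda I(\hat p)+C\sqrt\delta+\epsilon_n.$$

*Proof.* Fix the data. Let $\chi$ indicate that the replicate satisfies $H_0$, and let $\xi_i=1\{i\in S\}$ and $q_n=EM_n/n=E\xi_i$. Since $\hat p_{-i}=E^*[\chi(1-\xi_i)]/(1-q_n)$, we have $(1-q_n)D_i=E^*[\chi(\xi_i-q_n)]$. Multiplying by $D_i$ and summing,

$$(1-q_n)|D|^2=E^*[\chi L],\qquad L\equiv\sum_iD_i(\xi_i-q_n). \tag{A.3}$$

We next show that $L$ is nearly normal. Write $D_i=\bar D+a_i$ with $\sum_ia_i=0$, so that $|D|^2=n\bar D^2+|a|^2$ and $|a_i|\le2\delta$. Generate $S$ as the first $M_n$ elements of a uniform random permutation. Let $S'$ be its first $M'$ elements, where $M'$ is an independent Binomial$(n,q)$ variable. The indicators $\xi_i'$ of $S'$ are i.i.d. Bernoulli$(q)$ and independent of $M_n$. We have

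$$L=\sum_ia_i(\xi_i'-q)+\bar D(M_n-EM_n)+\sum_ia_i(\xi_i-\xi_i').$$

Consider the three terms in turn.

- By (F3), the first term is within Wasserstein distance $C\delta$ of $\mathcal N(0,q(1-q)|a|^2)$.
- The second term is independent of the first. Convergence in distribution with bounded variance implies Wasserstein convergence, so this term is within $o(1)\sqrt n|\bar D|\le o(1)|D|$ of $\mathcal N(0,s^2n\bar D^2)$.
- Given $M_n$ and $M'$, the third term is, up to sign, the sum of the $a_i$ over a uniform set of size $k=|M_n-M'|$. Its conditional second moment is $\frac{k(n-k)}{n(n-1)}|a|^2\le\frac kn|a|^2$. As $Ek/n\to0$, its mean absolute value is $o(1)|D|$.

On an extended probability space, there is thus a centered normal variable $N$ with variance at most $q(1-q)|D|^2$ and with $E^*|L-N|\le C\delta+o(1)|D|$. The $o(1)$ terms do not depend on the data. By (A.3) and (F2),

$$(1-q_n)|D|^2\le\bigl(\sqrt{q(1-q)}\,I(\hat p)+o(1)\bigr)|D|+C\delta.$$

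For nonnegative numbers, $x^2\le Ax+B$ implies $x\le A+\sqrt B$. Since $q_n\to q$, the claim follows. ∎

### A.1. Proof of Theorem 2.1

Suppose first that the dimension is finite. Writing $W$ as a linear function of a standard normal vector $Z$, we have $\hat p=u(Z)$, where $u(x)=Ef(x+Z^*)$ for a measurable $f$ with values in $[0,1]$. The argument applies to any such $f$.

Unless $u$ is constant at $0$ or $1$, it is smooth with values in $(0,1)$. For a unit vector $e$, (F2) gives

$$e'\nabla u(x)=E[f(x+Z^*)\,e'Z^*]\le I(u(x)).$$

Thus $w=\Phi^{-1}\circ u$ is $1$-Lipschitz. Every point within distance $r$ of $\{w\le v\}$ lies in $\{w\le v+r\}$, so (F1) gives (A.1) with $\lambda=1$.

With countably many coordinates, let $f_k$ be the conditional probability of $\{\hat\mu^*\in\Theta_0\}$ given the first $k$ coordinates of $\hat\mu^*$. By the finite-dimensional case, $E[f_k\mid\hat\mu]$ is $1$-concentrated. By martingale convergence, it tends to $\hat p$ in $L^1$. Hence $\hat p$ is $1$-concentrated by Lemma A.1(b). The remaining claims follow from Lemma A.1(c). ∎

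### A.2. Proof of Proposition 2.1

After a linear transformation, the covariance is the identity. At $\alpha=1/2$, the distance test rejects exactly when $\hat\mu\notin\Theta_0$, so (2.2) is necessary. It is sufficient by (F1).

Let $u(x)=\Pr(x+Z\in\Theta_0)$. If $u\equiv1$, the heuristic test never rejects. Otherwise, under (2.2), $\Phi^{-1}\circ u$ is nonnegative on $\Theta_0$, and it is $1$-Lipschitz by the preceding proof. Therefore $\Phi^{-1}(\hat p)\ge-d(\hat\mu)$, which gives the inclusion of rejection regions. ∎

### A.3. Proof of Proposition 2.2

Normalize both variances to one. If $\rho=0$ and $\mu\in\Theta_0$, then

$$\Pr(\hat\mu_1\hat\mu_2\ge0)=\tfrac12+\tfrac12(2\Phi(\mu_1)-1)(2\Phi(\mu_2)-1)\ge\tfrac12.$$

By Slepian's inequality, the probabilities of the positive and the negative quadrant are both nondecreasing in $\rho$. Hence (2.2) holds for $\rho\ge0$, and Proposition 2.1 applies.

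Now let $\rho<0$ and $z=\Phi^{-1}(1-\alpha)$. At $\hat\mu=x$, we have

$$1-\hat p=\Phi(-x_1)+e(x),\qquad e(x)\equiv E^*\bigl[\operatorname{sign}(\hat\mu_1^*)1\{\hat\mu_2^*<0\}\bigr].$$

Given any negative value of $\hat\mu_2^*$, the conditional mean of $\hat\mu_1^*$ is at least $x_1+|\rho|x_2$. Therefore

$$e(x)\ge\Phi(-x_2)\left[2\Phi\left(\frac{x_1+|\rho|x_2}{\sqrt{1-\rho^2}}\right)-1\right]. \tag{A.4}$$

Let $\mu=(0,m)$ with $m\to\infty$. We compare the rejection region with $\{x_1<-z\}$, which has probability $\alpha$.

Suppose first that $x_1<-z$ and the test does not reject. Then $e(x)<0$, so $x_1+|\rho|x_2<0$ by (A.4). Also $\alpha\le\hat p\le\Phi(x_1)+\Phi(-x_2)$. With $z'=\Phi^{-1}(1-\alpha/2)$, it follows that $x_1\ge-z'$ or $x_2\le z'$. In either case $x_2\le z'/|\rho|$, an event of probability $\exp(-m^2/2+O(m))$.

Suppose next that $-z\le x_1\le-z+\Phi(-x_2)$, and that $x_2$ is large enough for the bracket in (A.4) to exceed $1/2$. Since $\varphi<0.4$,

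$$1-\hat p\ge1-\alpha-0.4\,\Phi(-x_2)+0.5\,\Phi(-x_2),$$

so the test rejects. Let $\kappa=1/(2-\rho^2)$. The part of this strip with $x_2\in[\kappa m,\kappa m+1]$ has probability at least

$$\exp\left(-\frac{\kappa^2m^2}2-\frac{(1-\kappa)^2m^2}{2(1-\rho^2)}-O(m)\right)=\exp\left(-\frac{\kappa m^2}2-O(m)\right).$$

As $\kappa<1$, the rejection probability exceeds $\alpha$ for large $m$. ∎

### A.4. Proof of Proposition 2.3

Let $g_n(y)$ be the positive multiple of $g(\sqrt n\mu_n+y)$ whose coefficient vector has unit length. Every subsequence has a further subsequence along which $g_n$ converges to a nonzero polynomial $g_\infty$, whose zero set is Lebesgue null. Along it, Assumption 2 gives, for every $B$,

$$E\hat p^B=\Pr\bigl(g_n(\sqrt n(\hat\mu^{*j}-\mu_n))\ge0\text{ for all }j\le B\bigr)\to\Pr\bigl(g_\infty(W+W_j)\ge0\text{ for all }j\le B\bigr),$$

where $W,W_1,\dots,W_B$ are independent $\mathcal N(0,\Sigma)$ vectors.

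Let $\tilde p_n$ be the p-value in the Gaussian experiment with mean $\sqrt n\mu_n\in\Theta_0$. Its moments have the same limits. Both sequences lie in $[0,1]$, so they converge in distribution to the same variable $U$. For $\alpha<\alpha'<1/2$, the portmanteau theorem and Theorem 2.1 give

$$\limsup_n\Pr(\hat p\le\alpha)\le\Pr(U<\alpha')\le\liminf_n\Pr(\tilde p_n<\alpha')\le\alpha'.$$

Let $\alpha'\downarrow\alpha$. ∎

### A.5. Proof of Theorem 3.1

Pass to a subsequence along which $\hat p$ converges in distribution to $U$. Let $\psi:[0,1]\to[\eta,1-\eta]$ be smooth. Set $G=\psi(\hat p)$ and $G_i=\psi(\hat p_{-i})$, and note that $G_i$ does not depend on $X_i$. In the notation of Lemma A.3,

$$|G-G_i|\le\bigl(|\psi'(\hat p)|+C\delta\bigr)|D_i|.$$

Lemma A.2 therefore gives

$$I(E\psi(\hat p))\le EI(\psi(\hat p))+E\bigl[(|\psi'(\hat p)|+C\delta)|D|\bigr]+CE\bigl[\delta|D|^2\bigr].$$

By Assumption 4, $\delta\to0$ in probability, and $\delta\le1$. By Lemma A.3, $|D|$ is bounded and is at most $\lambda I(\hat p)+o_p(1)$. Taking limits,

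$$I(E\psi(U))\le EI(\psi(U))+\lambda E\bigl[|\psi'(U)|I(U)\bigr]. \tag{A.5}$$

Applying this to $\eta+(1-2\eta)\psi$ and letting $\eta\to0$ extends (A.5) to every smooth $\psi:[0,1]\to[0,1]$.

Let $F(v)=\Pr(U\le\Phi(v))$, and let $v$ be a point at which $F$ is differentiable. Fix $\zeta>0$. Choose a smooth nonincreasing function $k$ that equals $1$ on $(-\infty,0]$, equals $0$ on $[1,\infty)$, and satisfies $|k'|\le1+\zeta$. Put

$$\psi(u)=k\bigl((\Phi^{-1}(u)-v)/\epsilon\bigr).$$

Since $(\Phi^{-1})'=1/I$, we have $|\psi'|I\le(1+\zeta)/\epsilon$. Both $\psi'(u)$ and $I(\psi(u))$ vanish unless $v<\Phi^{-1}(u)<v+\epsilon$. Hence (A.5) implies

$$I(E\psi(U))\le\bigl(\varphi(0)+\lambda(1+\zeta)/\epsilon\bigr)\bigl(F(v+\epsilon)-F(v)\bigr).$$

Letting $\epsilon\to0$ and then $\zeta\to0$ gives $I(F(v))\le\lambda F'(v)$.

On the interval where $0<F<1$, the nondecreasing function $\Phi^{-1}\circ F$ thus has derivative at least $1/\lambda$ almost everywhere. The increment of a nondecreasing function is at least the integral of its derivative. This proves (A.1) when $F(v)>0$ and $F(v+\lambda r)<1$, and (A.1) is trivial otherwise. Lemma A.1(a) completes the proof. ∎

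### A.6. Proof of Theorem 3.2

It suffices to consider subsequences along which the relevant p-value converges in distribution. Its limit $U$ is $\lambda$-concentrated by Theorem 3.1.

For (i), $EU\ge1/2-\Delta$, so the claim follows from Lemma A.1(d) and the portmanteau theorem. For (iii), $\lambda\le1$ and $\Pr(U<1/2)\le1/2$, so Lemma A.1(c) applies in the same way.

For (ii), we break ties at random. Let

$$U_n=(1-\tau_n)\Pr\nolimits^*(\hat\theta^*<\theta_n)+\tau_n\Pr\nolimits^*(\hat\theta^*\le\theta_n),$$

where the constant $\tau_n\in[0,1]$ makes $EU_n$ as close to $1/2$ as possible. Then $\limsup_n|EU_n-1/2|\le\Delta$. The variable $U_n$ is of the form (1.1), with one additional coin toss, and it satisfies Assumption 4. If $\alpha<U_n<1-\alpha$, then $\theta_n\in CI$. The claim follows from Theorem 3.1, Lemma A.1(d), and the portmanteau theorem. ∎

### A.7. Proof of Proposition 3.1

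(i) By symmetry, $D_i=D_j$ whenever $X_i=X_j$. If every observed value occurs at least $N$ times, then $N\delta^2\le|D|^2$. By Lemma A.3, which does not use Assumption 4, $|D|$ is bounded.

(ii) If $i\in S$, replace $i$ by a uniformly chosen index outside $S$; otherwise leave $S$ unchanged. The result is uniform among half-samples that omit $i$. The replacement can change either indicator only if $|\hat\theta^*-\theta_n|\le\epsilon_n$. Hence $\delta\le\Pr^*(|\hat\theta^*-\theta_n|\le\epsilon_n)$, whose expectation tends to zero. ∎

### A.8. Proof of Proposition 4.1

The estimation errors of $\hat\gamma$ and $\hat\beta$, in the sample and in every resample, do not depend on the coefficients. Standard theory for least squares and the pairs bootstrap therefore gives Assumption 2 along every sequence $(\gamma_n,\beta_n)$. The limiting covariance is block diagonal, with blocks $\Omega/\sigma_T^2$ and $\sigma_e^2\Omega^{-1}$, where $\Omega=\operatorname{Var}(\varepsilon)$.

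In the Gaussian experiment, put $A=\sigma_T\Omega^{-1/2}\hat\gamma$ and $B=\Omega^{1/2}\hat\beta/\sigma_e$. These vectors are independent with identity covariance, and $\hat\gamma'\hat\beta$ has the sign of

$$\tfrac12|A+B|^2-\tfrac12|A-B|^2.$$

The two terms are independent noncentral chi-squared variables with equal degrees of freedom. If $\gamma'\beta\ge0$, the first has the weakly larger noncentrality and is therefore stochastically larger. So (2.2) holds, and Propositions 2.1 and 2.3 apply. The other direction is symmetric. ∎

### A.9. Proof of Theorem 4.1

Draw $B$ resamples, and let $\omega_i\in\{0,1,\dots\}^B$ list the multiplicities of observation $i$. For each possible value $w$, let $J_w=\{i:\omega_i=w\}$. Then

$$\frac{|J_w|}n\overset p\to\pi_w\equiv\prod_{j\le B}\frac{e^{-1}}{w_j!},\qquad\frac{E|J_w|}n\le\prod_{j\le B}\frac1{w_j!}.$$

Let $R^w$ be defined like $R_N$, with the sum running over $J_w$. Given the multiplicities, the processes $R^w$ are independent, and $R^w$ is distributed as $R_{|J_w|}$. The $j$th replicate maximizes $nQ+\sum_ww_jR^w$. By Assumption 5(b),

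$$E\sup_{|\theta-\theta_0|\le r}|w_jR^w(\theta)|\le C\sqrt{nr}\;w_j\prod_{l\le B}(w_l!)^{-1/2}, \tag{A.6}$$

and the right-hand side is summable over $w$.

*Rate.* Let $r_k=2^kn^{-1/3}$. If $r_k<|\hat\theta^{*j}-\theta_0|\le r_{k+1}$, then by Assumption 5(a), the supremum of $\sum_ww_jR^w$ over $|\theta-\theta_0|\le r_{k+1}$ is at least $c_0nr_k^2$. By (A.6) and Markov's inequality, this has probability at most $C2^{-3k/2}$. Summing over large $k$ shows that $n^{1/3}(\hat\theta^{*j}-\theta_0)$ is tight.

*Limit of the criteria.* By Assumption 5(c), $n^{-1/3}R^w(\theta_0+tn^{-1/3})$ converges in distribution to $\pi_w^{1/3}W(\pi_w^{1/3}t)$. By homogeneity of $\Gamma$, this process is distributed as $\sqrt{\pi_w}\,W$. The convergence is joint over finitely many $w$, with independent limits, and (A.6) makes the remaining terms uniformly negligible. Since

$$\sum_w\pi_ww_jw_l=1+1\{j=l\},$$

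the $B$ localized criteria, multiplied by $n^{-1/3}$, converge jointly to

$$W(t)+W_j(t)-t'Vt/2,\qquad j=1,\dots,B,$$

where $W,W_1,\dots,W_B$ are independent copies of $W$.

*Limit of the p-value.* Almost surely, each limit process tends to $-\infty$ as $|t|\to\infty$ and has a unique maximizer $\hat t^j$ (Kim and Pollard, 1990, Lemmas 2.5 and 2.6). Apply the argmax continuous mapping theorem to the sum of the $B$ criteria, viewed as a process on $\mathbb R^{KB}$. It shows that the vectors $n^{1/3}(\hat\theta^{*j}-\theta_0)$ converge jointly to the $\hat t^j$.

By scaling, $\hat t^j$ is distributed as $2^{1/3}$ times the maximizer in Assumption 5(d), so its first coordinate has no atom at zero. As in Appendix A.4, convergence of moments now gives

$$\Pr\nolimits^*(\hat\theta_1^*\le\theta_{0,1})\overset d\to U\equiv\Pr(\hat t^1_1\le0\mid W),\qquad\Pr\nolimits^*(\hat\theta_1^*\ge\theta_{0,1})\overset d\to1-U.$$

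*Conclusion.* The variable $U$ is a p-value of the form in Assumption 1. The covariance of $W$ is $(\Gamma(t)+\Gamma(t')-\Gamma(t-t'))/2$, and $\Gamma$ is even. Hence $W(-\cdot)$ is distributed as $W$, and $U$ is distributed as $1-U$. In particular, $\Pr(U<1/2)\le1/2$. By Theorem 2.1,

$$\Pr(U\le\alpha)=\Pr(1-U\le\alpha)\le\alpha,$$

and the portmanteau theorem completes the proof. ∎

## Appendix B: Numerical Values

Since $\lambda^2/(1+\lambda^2)=q$, we have

$$\Lambda(b)=\Phi(-b\sqrt q)+E\bigl(\alpha-\Phi(\lambda(Z-b))\bigr)^+.$$

The second term is at most $\alpha\Phi(b-c)$. This gives $b\le0.365$, $b\le0.006$, and $b\le0.001$ for the last three rows of Table 1.

For $\lambda=1$, the second term equals $\int_0^\alpha\Phi(\Phi^{-1}(t)+b)\,dt$, which is at most $\alpha^2/2+0.4\alpha b$. The first term is at most $1/2-0.282b$ for $0\le b\le0.01$. With $\Delta=0$, it follows that $b\le0.0048$ for $\alpha=0.05$, so that $\Phi(b-c)<0.0505$. For $\alpha=0.025$, it follows that $b\le0.00115$, and Taylor's theorem gives

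$$\Phi(b-c)+\Phi(-b-c)\le0.05+0.115\,b^2<0.05+2\times10^{-7}.$$

## References

Abrevaya, J., and J. Huang (2005): "On the Bootstrap of the Maximum Score Estimator," *Econometrica*, 73, 1175–1204.

Bakry, D., and M. Ledoux (1996): "Lévy–Gromov's Isoperimetric Inequality for an Infinite Dimensional Diffusion Generator," *Inventiones Mathematicae*, 123, 259–281.

Bobkov, S. G. (1997): "An Isoperimetric Inequality on the Discrete Cube, and an Elementary Proof of the Isoperimetric Inequality in Gauss Space," *Annals of Probability*, 25, 206–214.

Borell, C. (1975): "The Brunn–Minkowski Inequality in Gauss Space," *Inventiones Mathematicae*, 30, 207–216.

Cattaneo, M. D., G. F. Cox, M. Jansson, and K. Nagasawa (2025): "Continuity of the Distribution Function of the argmax of a Gaussian Process," arXiv preprint.

Cattaneo, M. D., M. Jansson, and K. Nagasawa (2020): "Bootstrap-Based Inference for Cube Root Asymptotics," *Econometrica*, 88, 2203–2219.

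Chakraborty, M., and S. Ghosal (2021): "Coverage of Credible Intervals in Nonparametric Monotone Regression," *Annals of Statistics*, 49, 1011–1028.

Chen, L. H. Y., L. Goldstein, and Q.-M. Shao (2011): *Normal Approximation by Stein's Method*, Springer.

Efron, B. (1981): "Nonparametric Standard Errors and Confidence Intervals," *Canadian Journal of Statistics*, 9, 139–158.

Efron, B. (1992): "Jackknife-After-Bootstrap Standard Errors and Influence Functions," *Journal of the Royal Statistical Society B*, 54, 83–127.

Efron, B., and R. Tibshirani (1998): "The Problem of Regions," *Annals of Statistics*, 26, 1687–1718.

Felsenstein, J. (1985): "Confidence Limits on Phylogenies: An Approach Using the Bootstrap," *Evolution*, 39, 783–791.

Hartigan, J. A. (1969): "Using Subsample Values as Typical Values," *Journal of the American Statistical Association*, 64, 1303–1317.

Kaplan, D. M., and L. Zhuo (2021): "Frequentist Properties of Bayesian Inequality Tests," *Journal of Econometrics*, 221, 312–336.

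Khot, S., G. Kindler, E. Mossel, and R. O'Donnell (2007): "Optimal Inapproximability Results for MAX-CUT and Other 2-Variable CSPs?" *SIAM Journal on Computing*, 37, 319–357.

Kim, D. (2026): "Testing Sign Agreement," arXiv:2608.10294.

Kim, J., and D. Pollard (1990): "Cube Root Asymptotics," *Annals of Statistics*, 18, 191–219.

Kowalski, A. E. (2023): "Behaviour within a Clinical Trial and Implications for Mammography Guidelines," *Review of Economic Studies*, 90, 432–462.

Kuchibhotla, A. K., S. Balakrishnan, and L. Wasserman (2024): "The HulC: Confidence Regions from Convex Hulls," *Journal of the Royal Statistical Society B*, 86, 586–622.

Léger, C., and B. MacGibbon (2006): "On the Bootstrap in Cube Root Asymptotics," *Canadian Journal of Statistics*, 34, 29–44.

Miller, D. L., F. Molinari, and J. Stoye (2024): "Testing Sign Congruence Between Two Parameters," arXiv:2405.11759, version of July 2025.

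Preacher, K. J., and A. F. Hayes (2008): "Asymptotic and Resampling Strategies for Assessing and Comparing Indirect Effects in Multiple Mediator Models," *Behavior Research Methods*, 40, 879–891.

Soloff, J. A., R. F. Barber, and R. Willett (2024): "Bagging Provides Assumption-Free Stability," *Journal of Machine Learning Research*, 25.

Sudakov, V. N., and B. S. Tsirelson (1974): "Extremal Properties of Half-Spaces for Spherically Invariant Measures," *Zapiski Nauchnykh Seminarov LOMI*, 41, 14–24.

Weiss, I. (1958): "Limiting Distributions in Some Occupancy Problems," *Annals of Mathematical Statistics*, 29, 878–884.

Wu, C. F. J. (1990): "On the Asymptotic Properties of the Jackknife Histogram," *Annals of Statistics*, 18, 1438–1452.
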